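# How Accurate Can Correlation-aware Label Privacy Be? Optimal Protocols for Joint Distribution Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Correlation-aware label local differential privacy (CLLDP) protects a user's label from an adversary who exploits its correlation with the attributes. Xue et al. introduced this model together with $k$ heads response ($k$HR), a protocol that estimates the joint distribution of an $a$-valued attribute and a $b$-valued label. We determine the smallest mean squared error attainable for this task. We assume i.i.d. records, and we require privacy for every correlation that respects the given adversarial beliefs, which may be arbitrary as long as they do not force a uniform attribute. For every privacy budget $\epsilon$, we construct a one-round protocol with worst-case error exactly $R^*/n$ for $n$ users, where $R^*$ is the value of a convex program in two variables. No protocol with an unbiased estimator does better at any $n$, and no protocol at all does better as $n\to\infty$, even with full interaction. We express $R^*$ in closed form up to an absolute constant and attain that expression with an explicit protocol, *stratified heads response*. For concave beliefs we also find the leading constant in a regime of weak correlation or small budget. For $\epsilon\le1$, the largest factor by which the best-tuned $k$HR exceeds the optimum, over all beliefs, is $\Theta(\min\{a,b\}\cdot\min\{a,\epsilon^{-2}\})$.

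**Index Terms**—Local differential privacy; Label privacy; Joint distribution estimation; Minimax optimality.

## 1 Introduction

Training data are often collected from people who are willing to disclose their attributes but not their labels. Perturbing the label alone does not hide it, because the attributes may predict it [2]. Perturbing the whole record under local differential privacy (LDP) does hide it, but it adds enough noise for the strongest possible correlation, even when the actual correlation is weak.

Xue et al. [1] proposed CLLDP as a middle course. The correlation is summarized by an *adversarial belief*, which bounds the probability that a set of attribute values can receive under one label. Their protocol $k$HR reports $k$ attribute–label pairs, called heads. Their main results give its privacy guarantee [1, Theorem 2] and a rule for choosing $k$ [1, Theorem 3]. These results optimize within one family of protocols, and they leave open how much accuracy CLLDP itself permits. The following example shows that the difference can be large.

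**Example 1.** *Let there be $10^4$ attribute values and $10$ labels. Suppose that no attribute value has probability above $10^{-3}$ under any label, and let $\epsilon=\ln2$. For every $k$, the worst-case mean squared error of $k$HR exceeds $10200/n$. Under the same privacy guarantee, a protocol that reports one head for each label has error below $1216/n$. No protocol with an unbiased estimator gets below $999/n$. (Sec. 5.4 derives these numbers.)*

The reason is that $k$HR may place all its heads under one label, and its noise must be calibrated to that event. Heads under different labels do not add up in the privacy constraint. A second loss arises because $k$HR uses only an upper bound on the probability of a set of attribute values. A belief about the complement gives a lower bound too, and at small budgets the gap between the two bounds determines the noise.

We remove both losses and prove that only a constant factor is left to gain. We also give a protocol that gains this remaining factor. In the model of Secs. 2 and 3, our contributions are as follows.

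- We determine the exact optimal error for all domain sizes and budgets, and all beliefs that do not force a uniform attribute. The optimum is exact at every sample size for unbiased estimators and asymptotically for all estimators. The lower bound covers fully interactive protocols (Theorems 1–3).
- We introduce stratified heads response (SHR) and compute its exact leakage. Mixed with a label-only report, it is optimal up to an absolute constant for all these parameters (Theorems 4 and 5).
- For concave beliefs, we prove a closed-form lower bound that SHR meets up to an explicit factor. This factor tends to one in a regime of weak correlation or small budget (Theorem 6).
- For $\epsilon\le1$, we determine the order of the worst-case loss of $k$HR, which is unbounded even for binary labels (Theorem 7).

Sec. 2 recalls CLLDP and $k$HR, and Sec. 3 formulates the problem. Sec. 4 gives the optimal protocol and the lower bound. Sec. 5 presents SHR and compares it with $k$HR. Sec. 6 discusses related work and Sec. 7 concludes.

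## 2 Preliminaries

A record is a *cell* $z=(l,s)$ with label $l\in[b]$ and attribute $s\in[a]$, where $a,b\ge2$. Several attributes can be merged into one by a Cartesian product. We put $m=ab$ and $\gamma=e^\epsilon>1$. Vectors in $\mathbb R^m$ are viewed as arrays with one *row* per label, and $u$ is the uniform distribution on cells. Outputs of mechanisms lie in countable sets. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

### 2.1 Correlation-aware Label Local Differential Privacy

When an output lists $j$ attribute values, the adversarial belief of [1] bounds their total probability under any label. We collect these bounds for all $j$.

**Definition 1.** *(Belief profile).* A belief profile is a function $\omega:\{0,\dots,a\}\to[0,1]$. The distributions on $[a]$ that respect it form the polytope
$$\Pi=\{\pi:\ \pi(S)\le\omega(|S|)\text{ for all }S\subseteq[a]\}.$$
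We assume that $\Pi\neq\emptyset$, that each bound $\omega(j)$ is attained in $\Pi$, and that $\omega(1)>1/a$.

Attainment is a normalization, since a bound that is not attained can be lowered without changing $\Pi$. The last assumption excludes only the case where $\Pi$ consists of the uniform distribution. If the collector knows just one number $\omega(1)$, the profile is $\omega(j)=\min\{j\omega(1),1\}$.

**Definition 2.** *(CLLDP [1]).* A mechanism $Q$ is $\epsilon$-CLLDP with respect to $\omega$ if, for all outputs $o$, labels $l\ne l'$ and $\pi,\pi'\in\Pi$,
$$\sum_s\pi(s)\,Q(o\mid l,s)\le\gamma\sum_s\pi'(s)\,Q(o\mid l',s).$$

The definition in [1] is stated conditionally on the beliefs. Definition 2 spells this out as a guarantee for every correlation that respects them, which is what [1] proves for $k$HR. Our lower bounds do not apply to a collector who also knows *which* attribute values are likely under each label.

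### 2.2 $k$ Heads Response

Let $1\le k\le m/2$, $\omega_k=\omega(\min\{k,a\})$ and $t=(\gamma-1)/\omega_k$. In $k$HR, a user with record $z$ reports a set $K$ of $k$ cells with probability proportional to $1+t\mathbf 1_K(z)$. This is $\epsilon$-CLLDP [1, Theorem 2].

The true cell belongs to $K$ with probability $k(1+t)/(kt+m)$. This exceeds the corresponding probability for any other cell by
$$\Delta=\frac{kt(m-k)}{(kt+m)(m-1)}.$$
The calibration of [1] averages the unbiased estimates $u+(\mathbf 1_K-ku)/\Delta$. Since $\|\mathbf 1_K-ku\|^2=k(m-k)/m$, its mean squared error on $n$ i.i.d. records from $f$ is $(R_k-\|f-u\|^2)/n$, where
$$R_k=\frac{(m-1)^2}{mk(m-k)}\Big(k+\frac{m\omega_k}{\gamma-1}\Big)^2. \tag{1}$$
Our benchmark is $R_{k\mathrm{HR}}=\min_kR_k$.

## 3 Estimation Model

This section states the estimation problem, describes all CLLDP mechanisms by a polytope, and defines the constant $R^*$.

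### 3.1 Problem Formulation

There are $n$ users with independent records $Z_1,\dots,Z_n$ drawn from $f$. The unknown $f$ belongs to the set $\mathcal P$ of distributions whose attribute distributions, given each label, lie in $\Pi$. The error of an estimator $\hat f$ is $\mathrm E_f\|\hat f-f\|^2$, with the Euclidean norm.

A *protocol* may have any number of rounds, and it stops almost surely on every input. Each message depends on the sender's record, her private coins and the earlier messages. Public coins are included in the transcript $O$. Grouping the factors of the transcript probability by sender gives
$$\Pr\{O=o\mid z_1,\dots,z_n\}=\prod_{i=1}^n g_{i,o}(z_i) \tag{2}$$
for nonnegative arrays $g_{i,o}$. The protocol is $\epsilon$-CLLDP if, for every $i$ and all fixed values of the other records, the mechanism $z_i\mapsto O$ satisfies Definition 2. This holds in particular when every user applies an $\epsilon$-CLLDP mechanism once.

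**TABLE 1. Notations**

| Symbol | Description |
|---|---|
| $p_j=j/a$ | uniform probability of $j$ attribute values |
| $\omega(j)$ | their largest probability in $\Pi$ |
| $\lambda(j)=1-\omega(a-j)$ | their smallest probability in $\Pi$ |
| $\delta(j)=\omega(j)-p_j$ | excess over the uniform probability |
| $w(j)=\omega(j)-\lambda(j)$ | width of the belief, equal to $\delta(j)+\delta(a-j)$ |
| $d_1=b-1,\ d_2=b(a-1)$ | degrees of freedom between and within rows |

### 3.2 Beliefs and Templates

For a row $v\in\mathbb R^a_{\ge0}$, let $\mu(v)$ and $\sigma(v)$ be the mean and standard deviation of a uniformly chosen entry, and put
$$U(v)=\max_{\pi\in\Pi}\langle\pi,v\rangle,\qquad D(v)=\min_{\pi\in\Pi}\langle\pi,v\rangle.$$
The set $\Pi$ is convex and permutation invariant, so it contains the uniform distribution. Hence $D\le\mu\le U$.

Sorting the entries gives $v=\sum_{j=1}^ac_j\mathbf 1_{S_j}$ with $c_j\ge0$ and nested sets $S_j$ of size $j$. By linearity and the triangle inequality,
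$$\mu(v)=\sum_jc_jp_j,\qquad\sigma(v)\le\sum_{j<a}c_j\sqrt{p_j(1-p_j)}. \tag{3}$$

**Lemma 1.** *(a) For $0<j<a$, we have $\delta(j)>0$ and $w(j)\ge\delta(1)$.*

*(b) If $\omega$ is concave, then $U(v)=\sum_jc_j\omega(j)$ and $D(v)=\sum_jc_j\lambda(j)$.*

*(c) For every profile, $U(v)\ge\frac12\sum_jc_j\omega(j)$ and $U(v)-D(v)\ge\frac12\sum_jc_jw(j)$.*

*Proof.* For $\pi\in\Pi$, the sum of its $j$ largest entries minus $p_j$ is concave in $j$ and vanishes at $0$ and $a$. The function $\delta$ is the maximum of these functions. Hence $\delta(j)/j$ is nonincreasing and $\delta(j)/(a-j)$ is nondecreasing. In particular $\delta(j)\ge\delta(1)(a-j)/(a-1)$ for $j\geq1$, which gives (a).

Every $\pi\in\Pi$ satisfies $\lambda(j)\le\pi(S_j)\le\omega(j)$. If $\omega$ is concave, its increments form a member of $\Pi$. Arranged along the chain $(S_j)$, they attain all the upper bounds at once. In the reverse order they attain all the lower bounds. This proves (b).

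For (c) we adapt the classical comparison of a quasi-concave function with its least concave majorant [17]. Let $\hat\delta$ be that majorant of $\delta$. For $0<j<a$, write $\hat\delta(j)=\alpha\delta(i)+(1-\alpha)\delta(i')$, where $i\le j\le i'$ and $j=\alpha i+(1-\alpha)i'$. Then $\alpha(a-i)\le a-j$ and $(1-\alpha)i'\le j$. By the two monotonicity properties, each of the two terms is at most $\delta(j)$. Thus $\delta\le\hat\delta\le2\delta$.

The function $p_j+\hat\delta(j)/2$ is therefore concave, runs from $0$ to $1$, and is at most $\omega(j)\le 1$. So its increments are nonnegative and form a member of $\Pi$. In one order they give each $S_j$ probability at least $p_j+\delta(j)/2\ge\omega(j)/2$. In the reverse order they give it probability at most $p_j-\delta(a-j)/2$. Both claims follow. □

**Definition 3.** *(Template).* A template is a nonnegative array $q$ with average entry $1$ whose rows satisfy
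$$U(q_l)\le\gamma D(q_{l'})\qquad\text{for all }l\ne l'. \tag{4}$$

The templates form a polytope $\mathcal T$, since (4) need only be checked at the vertices of $\Pi$. Every row of a template has $D(q_l)>0$. Indeed, some row has positive mean, so by (4) all other rows have positive $D$, and (4) then gives the same for that row.

Given a mechanism $Q$, let $\nu(o)$ be the average of $Q(o\mid z)$ over all cells. Then $\nu$ is a probability distribution. Definition 2 says exactly that
$$Q(o\mid z)=\nu(o)\,q_o(z)\quad\text{with }q_o\in\mathcal T\text{ for every }o. \tag{5}$$
Descriptions of this kind go back to [3] for LDP and to [4] for its robust variant.

### 3.3 The Optimal Constant

Let $P_0$ be the orthogonal projection onto constant arrays. Let $P_1$ project onto arrays with constant rows and total sum zero, and let $P_2$ project onto arrays whose rows all sum to zero. These projections sum to the identity and have ranks $1,d_1,d_2$. For a template $q$, define
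$$x(q)=\frac{\|P_1q\|^2}{m}=\frac1b\sum_l(\mu(q_l)-1)^2,\qquad y(q)=\frac{\|P_2q\|^2}{m}=\frac1b\sum_l\sigma(q_l)^2.$$
They measure the information in a report about the label distribution and about the conditional attribute distributions, respectively.

Let $\mathcal H\subset\mathbb R^2$ be the convex hull of the points $(x(q),y(q))$, $q\in\mathcal T$. It is compact. We define
$$R(x,y)=\frac{d_1^2}{mx}+\frac{d_2^2}{my},\qquad R^*=\min_{(x,y)\in\mathcal H}R(x,y). \tag{6}$$

One point of $\mathcal H$ comes from $k$HR, whose templates are $(1+t\mathbf 1_K)/(1+tk/m)$. For each of them,
$$x+y=\frac{t^2k(m-k)}{(m+tk)^2}=\frac{(m-1)^2}{mR_k}.$$
For uniform $K$, the second moment matrix of the template is invariant under all permutations of cells. So the averages of $x$ and $y$ are proportional to $d_1$ and $d_2$. With the best $k$ we obtain
$$\frac{m-1}{mR_{k\mathrm{HR}}}\,(d_1,d_2)\in\mathcal H. \tag{7}$$
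In particular $R^*\le R_{k\mathrm{HR}}<\infty$.

## 4 Optimal Protocol under CLLDP

We first turn any mixture of templates into a protocol. We then prove the matching lower bound and show that two templates suffice.

### 4.1 Perturbation and Calibration

Let $G$ be the group of permutations of cells that map rows onto rows. An element of $G$ permutes the labels and, separately within each row, the attribute values. It acts on arrays by $(gq)(gz)=q(z)$.

Fix finitely many templates $q^i$ and weights $\alpha_i\geq0$ that sum to one. Assume that both coordinates of $(x,y)=\sum_i\alpha_i(x(q^i),y(q^i))$ are positive.

**Algorithm 1** Template response: user-side perturbation

**Input:** Record $z$.

1. Draw an index $i$ with probability $\alpha_i$.
2. Draw a cell $z'$ with probability $q^i(z')/m$.
3. Draw $g$ uniformly among the elements of $G$ with $gz'=z$.
4. **Report** the array $\tilde q=gq^i$.

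This takes $O(m)$ operations. The collector computes the average $\bar q$ of the $n$ reports and returns
$$\hat f=u+\frac{d_1}{mx}P_1\bar q+\frac{d_2}{my}P_2\bar q. \tag{8}$$
This is a score-based linear estimator of the kind used in [10].

**Theorem 1.** *Template response is $\epsilon$-CLLDP. For every distribution $f$ and every $n$, the estimator (8) is unbiased and*
$$\mathrm E_f\|\hat f-f\|^2=\frac{R(x,y)-\|f-u\|^2}{n}.$$
*In particular, a mixture that attains (6) has worst-case error exactly $R^*/n$.*

*Proof.* The group $G$ is transitive on cells, so exactly $|G|/m$ of its elements map $z'$ to $z$. Given $z$, the pair $(i,g)$ therefore has probability $\alpha_i(gq^i)(z)/|G|$. Each $gq^i$ is a template, so privacy follows from (5).

The same formula gives $\mathrm E[\tilde q\mid z]=Me_z$, where $e_z$ is the indicator of $z$ and
$$M=\sum_i\frac{\alpha_i}{|G|}\sum_{g\in G}(gq^i)(gq^i)^{\mathsf T}.$$
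By invariance under $G$, an entry of $M$ depends only on whether its two cells are equal, distinct in one row, or in different rows. The matrices with this property are spanned by $P_0,P_1,P_2$. Computing the trace of each $P_hM$ gives
$$M=mP_0+\frac{mx}{d_1}P_1+\frac{my}{d_2}P_2.$$

Let $\hat e$ be the estimate (8) formed from one report. Since $u=P_0e_z$, we get $\mathrm E[\hat e\mid z]=(P_0+P_1+P_2)e_z=e_z$. Moreover,
$$\|\hat e-u\|^2=\frac{d_1^2\,x(q^i)}{mx^2}+\frac{d_2^2\,y(q^i)}{my^2}.$$
The law of $i$ does not depend on $z$, so this has mean $R(x,y)$. Hence $\mathrm E_f\|\hat e-f\|^2=R(x,y)-\|f-u\|^2$. Averaging $n$ independent copies completes the proof. □

### 4.2 Lower Bound

We bound traces of the Fisher information, following the approach of Barnes et al. [11]. As in [10], the components of $f$ are treated separately.

For a distribution $f$ with positive entries and an array $v$ with sum zero, let $I_f(v)$ be the Fisher information of the transcript at $f$ in direction $v$. For $h=1,2$, let $J_h(f)$ be the sum of $I_f(v)$ over an orthonormal basis of the range of $P_h$.

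**Lemma 2.** *Let $0\le\eta<1$, and suppose that $f(z)\ge(1-\eta)/m$ for all $z$. For every $\epsilon$-CLLDP protocol there is $(x,y)\in\mathcal H$ with*
$$J_1(f)\le\frac{nmx}{1-\eta},\qquad J_2(f)\le\frac{nmy}{1-\eta}.$$

*Proof.* By (2), $\Pr_f\{O=o\}=\prod_i\langle f,g_{i,o}\rangle$. The score in direction $v$ is $\sum_is_i$, where
$$s_i=\frac{\langle v,g_{i,O}\rangle}{\langle f,g_{i,O}\rangle}=\mathrm E_f\Big[\frac{v(Z_i)}{f(Z_i)}\,\Big|\,O\Big].$$
By (2) again, the records are independent given $O$. For $i\ne i'$ we therefore have
$$\mathrm E_f[s_is_{i'}]=\mathrm E_f\Big[\frac{v(Z_i)\,v(Z_{i'})}{f(Z_i)\,f(Z_{i'})}\Big]=\Big(\sum_zv(z)\Big)^2=0.$$
Thus $I_f(v)=\sum_i\mathrm E_fs_i^2$.

Fix $i$ and draw the other records from $f$. The resulting mechanism $z_i\mapsto O$ is a mixture of $\epsilon$-CLLDP mechanisms, so it is $\epsilon$-CLLDP. Write it in the form (5). Then $q_o$ is proportional to $g_{i,o}$ whenever $\nu(o)>0$, and $\Pr_f\{O=o\}=\nu(o)\langle f,q_o\rangle$. Since $\langle f,q_o\rangle\ge1-\eta$,
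$$\mathrm E_fs_i^2=\sum_o\nu(o)\frac{\langle v,q_o\rangle^2}{\langle f,q_o\rangle}\le\frac1{1-\eta}\sum_o\nu(o)\langle v,q_o\rangle^2.$$
Summing over the two bases bounds the contribution of user $i$ to $(J_1,J_2)$ by $m/(1-\eta)$ times the point $\sum_o\nu(o)(x(q_o),y(q_o))$ of $\mathcal H$. The average of these points over $i$ also lies in $\mathcal H$. □

Call $\eta\in(0,1)$ *admissible* if $\mathcal P$ contains every distribution with $|mf(z)-1|\le\eta$ for all $z$. By Lemma 1(a), all sufficiently small $\eta$ are admissible. If $\omega(j)\ge\min\{3j/a,1\}$ for all $j$, every $\eta\le1/2$ is admissible.

**Theorem 2.** *Consider any $\epsilon$-CLLDP protocol with $n$ users and any estimator $\hat f$.*

*(a) If $\hat f$ is unbiased on $\mathcal P$, then $\mathrm E_u\|\hat f-u\|^2\ge R^*/n$.*

*(b) In general, for every admissible $\eta$,*
$$\sup_{f\in\mathcal P}\mathrm E_f\|\hat f-f\|^2\ge\frac{(1-\eta)\,R^*}{n+54\,mR_{k\mathrm{HR}}/\eta^2}.$$

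*Consequently, for fixed $a,b,\epsilon,\omega$, the minimax error over all protocols and estimators is $(1-O(n^{-1/3}))R^*/n$.*

*Proof.* We may assume that the errors in question are finite.

(a) The set $\mathcal P$ contains a neighborhood of $u$ in the simplex. The law of the transcript is a finite mixture whose weights are polynomials in $f$, so the Cramér–Rao inequality applies. It gives $\mathrm E_u\langle v,\hat f-u\rangle^2\ge1/I_u(v)$ for every unit array $v$ with sum zero. Summing over the two bases and using the Cauchy–Schwarz inequality,
$$\mathrm E_u\|\hat f-u\|^2\ge\frac{d_1^2}{J_1(u)}+\frac{d_2^2}{J_2(u)}.$$
Lemma 2 with $\eta=0$ bounds this below by $R^*/n$.

(b) We use the van Trees argument [12]. Let $\tau=\eta/(2m)$. Let $\xi\in\mathbb R^m$ have independent coordinates with density $\frac{15}{16\tau}(1-s^2/\tau^2)^2$ on $[-\tau,\tau]$. This density has Fisher information $10/\tau^2$. Put $f=u+(P_1+P_2)\xi$. Then $|f(z)-1/m|\le2\tau$, so $f\in\mathcal P$.

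For a unit array $v$ with sum zero, moving $\xi$ along $v$ moves $f$ along $v$. Let $S_v$ be the derivative in direction $v$ of the logarithm of the joint density of $(\xi,O)$. Integration by parts gives $\mathrm E[\langle v,\hat f-f\rangle S_v]=1$. The score of the transcript has mean zero given $\xi$, so $\mathrm ES_v^2=\mathrm EI_f(v)+10/\tau^2$. Hence
$$\mathrm E\langle v,\hat f-f\rangle^2\ge\frac1{\mathrm EI_f(v)+10/\tau^2}.$$
Summing as in (a),
$$\mathrm E\|\hat f-f\|^2\ge\sum_{h=1}^2\frac{d_h^2}{\mathrm EJ_h(f)+40m^2d_h/\eta^2}. \tag{9}$$

The points that lie coordinatewise below some point of $\mathcal H$ form a closed convex set. So the conclusion of Lemma 2 also holds for $(\mathrm EJ_1,\mathrm EJ_2)$. The vector $40m^2(d_1,d_2)/\eta^2$ equals $mN$ times the point (7), where, because $m\ge4$,
$$N=\frac{40m^2R_{k\mathrm{HR}}}{(m-1)\eta^2}\le\frac{54\,mR_{k\mathrm{HR}}}{\eta^2}.$$
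By convexity of $\mathcal H$, the pair of denominators in (9) is at most $m(n+N)/(1-\eta)$ times a point of $\mathcal H$. So (9) is at least $(1-\eta)R^*/(n+N)$, which proves (b).

For the last claim, take $\eta=n^{-1/3}$ and use Theorem 1. □

### 4.3 The Template Setting

The next theorem reduces (6) to a finite computation.

**Theorem 3.** *The minimum in (6) is attained by a mixture of at most two vertices of $\mathcal T$. If $\omega$ is concave, every row of a vertex takes at most two distinct nonzero values. In that case all vertices, up to the action of $G$, are found by solving at most $a^{2b}2^{b(b-1)}$ linear systems in at most $2b$ unknowns.*

*Proof.* The functions $x$ and $y$ are convex. So every point of $\mathcal H$ lies coordinatewise below a point of the polygon spanned by the images of the vertices of $\mathcal T$. This polygon is contained in $\mathcal H$. Since $R$ decreases strictly in each coordinate, its minimum over the polygon lies on the boundary, hence on a segment between two such images.

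Now let $\omega$ be concave, and suppose that a row $\sum_jc_j\mathbf 1_{S_j}$ of a template $q$ has three positive coefficients. By Lemma 1(b), $U$ and $D$ are linear in the coefficients. Hence some small nonzero change of these three coefficients preserves both. Let $v$ be the resulting change of the array.

The arrays $q\pm v$ are nonnegative and satisfy (4). They are not multiples of $q$, because the other rows are nonzero and unchanged. After normalization, they express $q$ as a proper convex combination of other templates. Thus each row of a vertex has at most two positive coefficients, that is, at most two distinct nonzero values.

A vertex with sorted rows is also a vertex of the polytope of coefficient vectors. It is therefore determined by the supports of its $b$ coefficient vectors and by the set of tight constraints (4). There are at most $a^2$ supports per row, and there are $b(b-1)$ constraints. □

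For a concave profile and a fixed number of labels, the optimal protocol thus comes from a list of polynomially many templates, with a one-dimensional convex minimization for each pair. The next section avoids this search.

## 5 Stratified Heads Response

### 5.1 Perturbation and Privacy Analysis

SHR has integer parameters $1\le r\le b$ and $1\le j\le a/2$, and real parameters $\beta\ge0$ and $\phi>0$. A report names $r$ *active* labels and, for each of them, $j$ attribute values called heads. A user with record $z$ sends a given report with probability proportional to
$$\begin{cases}1+\beta,&\text{if }z\text{ is a head},\\ \beta,&\text{if the label of }z\text{ is active but }z\text{ is not a head},\\ \phi,&\text{if the label of }z\text{ is not active}.\end{cases}$$
This is Algorithm 1 applied to the normalized array of these weights. We write $\theta=r/b$.

**Theorem 4.** *Put $U=\beta+\omega(j)$ and $D=\beta+\lambda(j)$. SHR is $\epsilon$-CLLDP if and only if both of the following hold:*

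*(i) $U\le\gamma D$, if $r\ge2$;*

*(ii) $U\le\gamma\phi$ and $\phi\le\gamma D$, if $r<b$.*

*In that case its template has*
$$y=\frac{\theta\,p_j(1-p_j)}{\big(\theta(\beta+p_j)+(1-\theta)\phi\big)^2}. \tag{10}$$

*Proof.* Before normalization, an active row is $\beta+\mathbf 1_S$ with $|S|=j$. Its largest and smallest means over $\Pi$ are $U$ and $D$. For an inactive row both equal $\phi$. So (i) and (ii) are exactly the nontrivial cases of (4). The numerator of (10) is the average variance of a row, and the denominator is the square of the average entry. □

SHR may carry little information about the label distribution, so we mix it with a *label-only* template. Such a template has constant rows, with weight $\gamma$ on $i$ labels and weight $1$ on the rest. This is subset selection [5], [6] applied to the label. The best choice of $i$ gives $x=X$, where
$$X=\max_{1\le i<b}\frac{i(b-i)(\gamma-1)^2}{(b+i(\gamma-1))^2}.\qquad\text{We put}\quad\Lambda=\frac{d_1^2}{mX}.$$

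No template has $x(q)>X$. Indeed, by (4) its row means differ by a factor of at most $\gamma$. They therefore form a multiple of a point of the cube $[1,\gamma]^b$, and hence a convex combination of normalized corners of that cube. Convexity of $x$ gives the claim. It follows that
$$R^*\ge\Lambda+\frac{d_2^2}{m\max_{q\in\mathcal T}y(q)}. \tag{11}$$

Conversely, give weight $\alpha$ to the best label-only template and weight $1-\alpha$ to an SHR template with value $y$. This mixture has $R\le\Lambda/\alpha+d_2^2/((1-\alpha)my)$. The best $\alpha$ gives
$$R^*\le R\le\Big(\sqrt\Lambda+\frac{d_2}{\sqrt{my}}\Big)^2. \tag{12}$$
We call this protocol *mixed SHR*. We will also use
$$\frac89\Big(\frac{\gamma-1}{\gamma+1}\Big)^2\le X\le\frac{(\gamma-1)^2}4, \tag{13}$$
where the lower bound comes from $i=\lfloor b/2\rfloor$, for which $1/3\le i/b\le1/2$.

### 5.2 The Parameter Setting for Arbitrary Beliefs

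Define
$$\phi_j=\max\Big\{\frac{w(j)}{\gamma-1},\frac{\omega(j)}\gamma\Big\},\qquad\Phi=\min_{1\le j\le a/2,\ 1\le r\le b}\frac{(jr+m\phi_j)^2}{jr}. \tag{14}$$
Compare this with (1). A report now has $jr$ heads, but only the belief about $j$ of them enters. In addition, the division by $\gamma-1$ applies only to the width $w(j)$.

**Theorem 5.** *For all $a,b\ge2$, all $\epsilon>0$ and every belief profile,*
$$\Lambda+\frac{\Phi}{800}\le R^*\le2\Lambda+4\Phi.$$
*Mixed SHR meets the upper bound when $(j,r)$ attains (14), $\phi=\phi_j$ and $\beta=\gamma\phi_j-\omega(j)$.*

*Proof.* Put $Y=m/\Phi$. Equivalently,
$$Y=\max_{j\le a/2,\ r\le b}\frac{\theta p_j}{(\theta p_j+\phi_j)^2}. \tag{15}$$
Note also that $m/4\le d_2^2/m\le m$.

*Upper bound.* The stated parameters give $\beta\ge0$, $U=\gamma\phi$ and $D=\gamma\phi-w(j)\ge\phi$. So SHR is $\epsilon$-CLLDP by Theorem 4. Both terms in the definition of $\phi_j$ are at most $\omega(j)/(\gamma-1)$, which gives $\beta\le\phi$. Since $p_j\le1/2$, (10) yields $y\ge Y/2$. By (12), $R\le2\Lambda+4m/Y=2\Lambda+4\Phi$.

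*Lower bound.* Let $q$ be a template. Let $v=\sum_jc_j\mathbf 1_{S_j}$ be one of its rows, with mean $\mu$, so that $0<\mu\le b$. Some other row has mean $\mu'\le b/(b-1)\le2$. By (4), $U(v)\le\gamma\mu'$ and $D(v)\ge\mu'/\gamma$. Hence
$$U(v)\le2\gamma,\qquad U(v)-D(v)\le2(\gamma-1/\gamma)\le4(\gamma-1).$$
Lemma 1(c) now gives
$$\sum_{j<a}c_j\phi_j\le\frac{\sum_jc_jw(j)}{\gamma-1}+\frac{\sum_jc_j\omega(j)}{\gamma}\le12. \tag{16}$$

For every $r\in[b]$ and $0<j<a$, we have
$$\sqrt{p_j(1-p_j)}\le\sqrt{Y/\theta}\,(\theta p_j+\phi_j).$$
For $j\le a/2$ this follows from (15). For $j>a/2$, apply (15) to $a-j$ and use $p_{a-j}\le p_j$ and $\phi_{a-j}\le\phi_j$. The last inequality holds because $w(a-j)=w(j)$ and $\omega$ is nondecreasing. Combining this with (3) and (16),
$$\sigma(v)^2\le\frac Y\theta(\theta\mu+12)^2=Y\Big(\theta\mu^2+24\mu+\frac{144}\theta\Big).$$

For this row choose $r=\min\{b,\lceil12b/\mu\rceil\}$. Then $\theta\mu\le13$ and $1/\theta\le1+\mu/12$, so $\sigma(v)^2\le Y(144+49\mu)$. The row means average to one, so $y(q)\le193Y$. By (11), $R^*\ge\Lambda+\Phi/772$. □

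### 5.3 The Leading Constant for Concave Beliefs

We have not optimized the constants in Theorem 5. For concave profiles, a different argument gives a sharp constant. Define
$$\kappa=\max_{1\le j\le a/2}\frac{\sqrt{p_j(1-p_j)}}{w(j)},\qquad\Gamma=\max\Big\{(\gamma-1)^2,\ \frac{b(\gamma^2-1)^2}{((b-1)\gamma+1)^2}\Big\},\qquad\Psi=\frac{d_2^2}{m\kappa^2\Gamma}.$$

**Theorem 6.** *Let $\omega$ be concave. Then $R^*\ge\Lambda+\Psi$. Let $j$ attain $\kappa$, and put $\zeta=(\gamma^2-1)p_j/w(j)$. If $\zeta\le1$, then mixed SHR with $r=1$ or $r=b$ achieves*
$$R^*\le R\le\Psi\Big(1+\zeta+\frac{3(\gamma+1)\kappa}{2(a-1)}\Big)^2.$$
*Thus $R^*=(1+o(1))\Psi$ whenever $\zeta\to0$ and $\gamma\kappa/a\to0$.*

*Proof. Lower bound.* Take any positive multiple of a template $q$, and write $U_l,D_l,\mu_l,\sigma_l$ for the values of its rows. The ratio defining $\kappa$ is unchanged by $j\mapsto a-j$. So (3) and Lemma 1(b) give $\sigma_l\le\kappa(U_l-D_l)$, and
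$$y(q)=\frac{b\sum_l\sigma_l^2}{(\sum_l\mu_l)^2}\le\kappa^2\,\frac{b\sum_l(U_l-D_l)^2}{(\sum_lD_l)^2}.$$

Choose the order of the rows and the multiple so that the two smallest values of $D_l$ are $D_1=h\le1$ and $D_2=1$. By (4), $U_1\le\gamma$, and $1\le D_l\le U_l\le\gamma h$ for $l\ge2$. In particular $1/\gamma\le h\le1$, and
$$\sqrt{y(q)}\le\kappa\,\frac{\sqrt{b\,[(\gamma-h)^2+(b-1)(\gamma h-1)^2]}}{h+b-1}.$$
The numerator is convex in $h$, and the denominator is positive and affine. The fraction is therefore largest at an endpoint. Its squares at $h=1$ and $h=1/\gamma$ are the two terms of $\Gamma$. Hence $y(q)\le\kappa^2\Gamma$, and (11) gives $R^*\ge\Lambda+\Psi$.

*Upper bound.* We use one parameter setting for each endpoint:

- $r=b$ and $D=w(j)/(\gamma-1)$, so that $U=\gamma D$;
- $r=1$, $D=w(j)/(\gamma^2-1)$ and $\phi=\gamma D$, so that $U=\gamma\phi$.

In both settings $\beta=D-\lambda(j)$. Since $\lambda(j)\le p_j\le\zeta D\le D$, we have $\beta\ge0$ and $\beta+p_j\le(1+\zeta)D$. Both settings are $\epsilon$-CLLDP by Theorem 4. By (10), they have respectively
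$$y\ge\frac{\kappa^2(\gamma-1)^2}{(1+\zeta)^2}\qquad\text{and}\qquad y\ge\frac{\kappa^2}{(1+\zeta)^2}\cdot\frac{b(\gamma^2-1)^2}{((b-1)\gamma+1)^2}.$$
With the better of the two, (12) gives $R\le(\sqrt\Lambda+(1+\zeta)\sqrt\Psi)^2$.

Finally, $(\gamma+1)/((b-1)\gamma+1)\le2/b$ implies $\Gamma\le2(\gamma-1)^2$. By (13),
$$\frac\Lambda\Psi=\frac{d_1^2\kappa^2\Gamma}{d_2^2X}\le\frac{9(\gamma+1)^2\kappa^2}{4(a-1)^2},$$
which completes the proof. □

The second setting allows a likelihood ratio of $e^{2\epsilon}$ inside one row. This idea is due to Lopuhaä-Zwakenberg and Goseling [4]. Their secret randomized response is that setting with $j=1$ and $\omega(1)=1$.

### 5.4 Optimal Protocols vs. $k$HR

We now compare the optimum with $k$HR at its best value of $k$. By Theorem 5, part (a) below also holds with mixed SHR in place of the optimal protocol. In part (b), both protocols use only the single belief $\omega(1)$.

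**Theorem 7.** *(a) For all $a,b\ge2$ and $0<\epsilon\le1$,*
$$\sup_\omega\frac{R_{k\mathrm{HR}}}{R^*}\asymp\min\{a,b\}\cdot\min\{a,\epsilon^{-2}\}.$$

*(b) Fix $b\ge2$ and $\epsilon>0$, and let $\omega(j)=\min\{j\omega_1,1\}$. If $a\to\infty$ with $a\omega_1\to\infty$ and $a\omega_1^2\to0$, then*
$$R^*\sim\frac{ba^2\omega_1^2}{\Gamma},\qquad\frac{R_{k\mathrm{HR}}}{R^*}\to\max\Big\{b,\ \Big(\frac{b(\gamma+1)}{(b-1)\gamma+1}\Big)^2\Big\},$$
*and mixed SHR attains $(1+o(1))R^*$. For binary labels the limit is $4$ at every $\epsilon$.*

*Proof.* (a) Here $\gamma\asymp1$ and $\gamma-1\asymp\epsilon$. Since $\omega_k\ge\min\{k,a\}/a\ge k/m$, equations (1) and (13) and Theorem 5 give
$$R_k\asymp\frac{m^2\omega_k^2}{k\epsilon^2},\qquad\Lambda\asymp\frac{b}{a\epsilon^2},\qquad R^*\asymp\Lambda+\Phi.$$
Taking $k=\lfloor m/2\rfloor$ shows that $R_{k\mathrm{HR}}\lesssim m/\epsilon^2$. Let $(j,r)$ attain (14). We bound the ratio $R_{k\mathrm{HR}}/R^*$ in four ways.

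1. Since $R^*\ge\Lambda$, the ratio is $\lesssim a^2$.
2. Since $\Phi\ge4m\phi_j\gtrsim m\omega(j)\ge b$, the ratio is $\lesssim a/\epsilon^2$.
3. Since $\Phi\ge m^2\phi_j^2/(jb)\gtrsim m^2\omega(j)^2/(jb)\asymp\epsilon^2R_j/b$, the ratio is $\lesssim b/\epsilon^2$.
4. By Lemma 1(a), $\Phi\ge m\phi_j^2\gtrsim m\delta(1)^2/\epsilon^2$. Also $\Lambda\asymp m/(a\epsilon)^2$. Hence $R^*\gtrsim m\omega(1)^2/\epsilon^2\asymp R_1/m$, and the ratio is $\lesssim ab$.

The smallest of these four bounds is the claimed product.

For the converse, consider the profile
$$\omega(j)=\xi+(1-\xi)j/a\qquad(j\ge1), \tag{17}$$
which is attained by mixing a point mass with the uniform distribution. Take $\xi=\epsilon/a$. Then $w(1)=\xi$ and $\phi_1\le1/a$. The choice $(j,r)=(1,b)$ gives $\Phi\le4b$, so $R^*\lesssim b+b/(a\epsilon^2)$. On the other hand, $\omega_k\ge\min\{k,a\}/a$ gives $R_k\gtrsim\min\{b^2,m\}/\epsilon^2$ for every $k$. The ratio is therefore $\gtrsim\min\{a,b\}/(\epsilon^2+1/a)$, as required.

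(b) For large $a$ and $j\le a/2$ we have $\lambda(j)=0$. The quantity $p_j(1-p_j)/w(j)^2$ then equals $(a-j)/(a^2j\omega_1^2)$ if $j\omega_1\le1$, and is at most $1/4$ otherwise. So $\kappa$ is eventually attained at $j=1$, with $\kappa^2=(a-1)/(a\omega_1)^2$. Then $\zeta=(\gamma^2-1)/(a\omega_1)\to0$ and $\kappa/a\to0$. Theorem 6 gives $R^*\sim\Psi\sim ba^2\omega_1^2/\Gamma$, attained by mixed SHR.

For $k$HR, we have $\omega_k^2/k=\min\{k\omega_1^2,1/k\}\ge\omega_1^2$ for all $k\le m/2$ once $a$ is large. By (1), every $R_k$ is then at least $(1-1/m)m^2\omega_1^2/(\gamma-1)^2$, and $R_1$ is asymptotic to this value. The ratio therefore tends to $b\Gamma/(\gamma-1)^2$. □

**The choice of $k$.** Xue et al. conclude from [1, Theorem 3] that the best $k$ is $1$ or $\lceil m/(\gamma+1)\rceil$. This does not hold for every profile. Take $b=2$, $\epsilon=1$ and the profile (17) with $\xi=a^{-1/2}$. Both candidates give $R_k\asymp a$, whereas $k=\lceil\sqrt a\rceil$ gives $R_k\asymp\sqrt a$. Theorem 7 does not rely on this, since it compares with the best $k$.

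**The numbers in Example 1.** Here $m=10^5$ and $\gamma=2$. By (1), the best $k$ is $1$, with $R_1=(1-10^{-5})\cdot101^2$. SHR with $r=10$, $j=1$ and $\beta=10^{-3}$ has $d_2^2/(my)=999.9\cdot1.21$ by (10). Also $X=21/169$, so $\Lambda<0.0066$, and (12) gives $R<1216$ for mixed SHR. Theorem 6 gives $R^*\ge\Psi=999.9$.

## 6 Related Work

The closest work is [1], which supplies the privacy model, the estimation task and the benchmark. We know of no earlier lower bound under CLLDP. Work on local label privacy, such as the tight bounds for convex optimization in [13], leaves the attributes unprotected and so addresses a different constraint.

Under ordinary LDP, subset selection [5], [6] has the optimal asymptotic constant for mean squared error [7]. Park et al. [8] attain it with block designs, and Pan [14] also studies strict optimality. The reduction to extremal mechanisms is due to Kairouz et al. [3], and Nam et al. [9] combine it with group symmetry. Our templates and orbits follow these ideas. The extremal likelihood vectors under LDP take two values. This fails under CLLDP, where (4) constrains weighted averages of rows.

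Some relaxations of LDP keep constraints on pairs of inputs but weaken them. Acharya et al. [15] study context-aware LDP. Yoon et al. [10] find the exact constant under utility-optimized LDP by decomposing the distribution, mixing mechanisms and using a score-based estimator. Sec. 4 follows this plan, together with the Fisher information method of [11], which also covers interactive protocols. The structure of the optimal templates and the bounds of Sec. 5 are specific to belief constraints.

Definition 2 is an instance of Pufferfish privacy [16], and more specifically of robust LDP [4], with the uncertainty set given by the beliefs. The authors of [4] maximize mutual information. They propose secret randomized response for unrestricted correlations, and vertex enumeration for polyhedral approximations of confidence sets. They do not determine the estimation error. Jayawardana et al. [18] bound the leakage that LDP mechanisms cause through uncertain correlations. Their aim is to assess leakage, whereas ours is to minimize error over all mechanisms.

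## 7 Conclusion

We determined the optimal mean squared error of joint distribution estimation under CLLDP with given adversarial beliefs. The result is exact for unbiased estimators and asymptotically exact for all estimators. One round with two templates attains it, so interaction does not improve the constant. Mixed SHR comes within an absolute factor of the optimum with explicit parameters, while $k$HR can lose a factor that grows with the number of labels and with $1/\epsilon$.

Three questions remain. For small samples, biased estimators can have error below $R^*/n$, and we have not determined the rate in that range. Our exact computation is polynomial only for concave profiles and a fixed number of labels. Finally, our results are analytical, and the effect of SHR on classifiers trained from the estimates has yet to be measured.

## References

[1] Q. Xue, Q. Ye, H. Hu, J. Lou, J. Li, C. Fang, and J. Shi, "LabelDP leaks privacy — A tightened correlation-aware privacy model for labeled training data," IEEE, 2025. Author manuscript: hdl.handle.net/10397/117078.

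[2] R. I. Busa-Fekete, U. Syed, S. Vassilvitskii, et al., "On the pitfalls of label differential privacy," in *NeurIPS Workshop LatinX in AI*, 2021.

[3] P. Kairouz, S. Oh, and P. Viswanath, "Extremal mechanisms for local differential privacy," in *NeurIPS*, 2014.

[4] M. Lopuhaä-Zwakenberg and J. Goseling, "The privacy-utility tradeoff of robust local differential privacy," arXiv:2101.09139, 2021.

[5] S. Wang, L. Huang, Y. Nie, X. Zhang, P. Wang, H. Xu, and W. Yang, "Local differential private data aggregation for discrete distribution estimation," *IEEE Trans. Parallel Distrib. Syst.*, vol. 30, no. 9, 2019.

[6] M. Ye and A. Barg, "Optimal schemes for discrete distribution estimation under locally differential privacy," *IEEE Trans. Inf. Theory*, vol. 64, no. 8, 2018.

[7] M. Ye and A. Barg, "Asymptotically optimal private estimation under mean square loss," arXiv:1708.00059, 2017.

[8] H.-Y. Park, S.-H. Nam, and S.-H. Lee, "Exactly optimal and communication-efficient private estimation via block designs," arXiv:2305.01261, 2023.

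[9] S.-H. Nam, H.-Y. Park, and S.-H. Lee, "Optimal privacy-utility trade-offs in LDP: Functional and geometric perspectives," arXiv:2605.02319, 2026.

[10] S.-M. Yoon, H.-Y. Park, S.-H. Nam, and S.-H. Lee, "Fundamental limit of discrete distribution estimation under utility-optimized local differential privacy," arXiv:2509.24173, 2025.

[11] L. P. Barnes, W.-N. Chen, and A. Özgür, "Fisher information under local differential privacy," arXiv:2005.10783, 2020.

[12] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.

[13] L. Chua, B. Ghazi, R. Kumar, P. Manurangsi, Z. Sun, and C. Zhang, "Convex optimization with local label differential privacy: Tight bounds in all privacy regimes," arXiv:2605.10200, 2026.

[14] M. Pan, "Strict optimality of frequency and distribution estimation under local differential privacy," arXiv:2603.11523, 2026.

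[15] J. Acharya, K. Bonawitz, P. Kairouz, D. Ramage, and Z. Sun, "Context-aware local differential privacy," arXiv:1911.00038, 2019.

[16] D. Kifer and A. Machanavajjhala, "Pufferfish: A framework for mathematical privacy definitions," *ACM Trans. Database Syst.*, vol. 39, no. 1, 2014.

[17] C. Bennett and R. Sharpley, *Interpolation of Operators*. Academic Press, 1988, ch. 2.

[18] S. Jayawardana, S. Ulukus, M. Ding, and K. Thilakarathna, "Dependency Triad: A metric to quantify the dependencies between attributes for local differential privacy," arXiv:2608.03737, 2026.
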